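\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\re}{\textnormal{real}}
\newcommand{\DT}{\textnormal{DT}}
\newcommand{\TV}{\textnormal{TV}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[2]

\begin{document}

\title{Performance Bounds for Digital Twin-driven Deep Reinforcement Learning: A Short Proof by a Comparison Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy trained in a digital twin (DT) of a wireless network is useful only if it remains nearly optimal in the network itself. Tao, Xu, and You bounded the loss in deployment in terms of the loss in training and a DT bisimulation metric (DT-BSM), and bounded this metric in turn through the total variation distance. In this paper, we give a short proof of both inequalities. It applies one two-line comparison principle three times, and each application examines a single transition. The proof needs no lattice theory, no transport duality, and no induction over value iteration, and it never compares the values of the trained policy in the two environments. It covers stochastic policies and lowers the weight of the training loss from $(1+\gamma)/(1-\gamma)$ to $1/(1-\gamma)$, where $\gamma$ is the discount factor. A two-state example shows that the resulting DT-BSM bound is exact in the worst case.
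\end{abstract}

\begin{IEEEkeywords}
Digital twin, Markov decision process (MDP), policy transfer, bisimulation metric, comparison principle.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{xploration} in a live wireless network is expensive, so deep reinforcement learning agents are often trained in a digital twin (DT) and deployed afterwards. Two errors then affect the deployed policy: the DT differs from the network, and training stops short of optimality. Tao, Xu, and You \cite[Theorem~1]{TXY} showed that the effects of these errors are at most additive. They model the two environments as Markov decision processes (MDPs) and measure their difference by the DT bisimulation metric (DT-BSM), or by a cheaper quantity built from the total variation distance.

Their proof has four stages. The metric is constructed by a lattice fixed-point theorem, with continuity checked through a pair of dual linear programs. An induction along two convergent iterations relates it to the optimal values. The deployment loss is then split into three terms, one of which is split again to compare the values of the policy in the two MDPs. Finally, a transportation plan and a global bound on the metric give the total variation estimate.

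We show that one elementary fact replaces this machinery: for a discounted operator, an error of $c$ in one step costs at most $c/(1-\gamma)$ overall. Our contributions are the following.
\begin{itemize}
\item We enclose the DT-BSM between two explicit functions. The lower one is the difference of the optimal action values, and the upper one is a scaled and shifted discrete metric. Each is verified by applying the defining operator once.
\item We transfer the one-step loss of the policy from the DT to the network. This removes both splittings above and proves the theorem of \cite{TXY} with a smaller constant.
\item We show that the improved DT-BSM bound is attained for every discount factor, every value of the metric, and every training loss.
\end{itemize}

\subsection{Related Works}
Bisimulation metrics for MDPs, their lattice construction, and the inductive bound on optimal values come from Ferns \textit{et al.} \cite{FPP04}. After \cite{TXY}, its authors extended the transfer bound to different state spaces \cite{GBSM} and different action spaces \cite{GBSM2}. Both extensions keep the four stages above and the weight $(1+\gamma)/(1-\gamma)$, and they trace the transfer argument to Phillips \cite{Phillips}.

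The tools used here are classical. The comparison principle is the usual residual estimate for the monotone contractions of Blackwell \cite{Blackwell} and Denardo \cite{Denardo}. Bisimulation metrics were constructed by contraction in \cite{FPP11}, and a value bound for a related distance was proved coinductively in \cite{MICo}. Ferns \textit{et al.} \cite{FPP04} noted that total variation is the transportation cost of the discrete metric, and tested their operator on the indicator of non-bisimilarity. Our upper function adapts that idea to two MDPs, with the same standard coupling as in \cite{TXY}.

The closest precedents for our transfer step are due to Castro and Precup \cite{CP}, who bounded the one-step loss of a transferred optimal action by bisimulation distances, and to Singh and Yee \cite{SY}, who bounded the long-term loss of a policy that is greedy for approximate values. We use the same kind of estimate for an arbitrary policy. What we add is the reduction of the whole theorem to three one-step inequalities, together with the sharp constant.

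\subsection{Outline}
Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:main} states the theorem. Section~\ref{sec:metric} proves the comparison principle and bounds the DT-BSM from below. Section~\ref{sec:bound} completes the proof. Section~\ref{sec:tight} treats tightness, and Section~\ref{sec:con} concludes.

\section{Problem Description}\label{sec:problem}
The real MDP $\langle\mathcal S,\mathcal A,\mathbb P,R,\gamma\rangle$ and the DT MDP $\langle\mathcal S,\mathcal A,\mathbb P',R',\gamma\rangle$ have the same finite sets of states and actions and the same $\gamma\in(0,1)$. Their transition probabilities and real-valued rewards are arbitrary. Inequalities between functions are pointwise.

The optimal values of the real MDP satisfy the Bellman equation $V_\re^*(s)=\max_a Q_\re^*(s,a)$, where
\begin{equation}\label{eq:Q}
Q_\re^*(s,a)=R(s,a)+\gamma\sum_x\mathbb P(x|s,a)V_\re^*(x).
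\end{equation}
Fix a stationary policy $\pi$, deterministic or stochastic. Its value $V_\re^\pi$ is the fixed point of the operator
\begin{equation}\label{eq:T}
T_\re v(s)=\sum_a\pi(a|s)\Big[R(s,a)+\gamma\sum_x\mathbb P(x|s,a)v(x)\Big],
\end{equation}
and $V_\re^\pi\le V_\re^*$ by optimality \cite{Puterman}. Its sub-optimality is
\begin{equation}
\|V_\re^*-V_\re^\pi\|=\max_s\big\{V_\re^*(s)-V_\re^\pi(s)\big\}.
\end{equation}
The subscript DT denotes the same objects formed from $\mathbb P'$ and $R'$. The task is to bound the real sub-optimality by the DT sub-optimality and a quantity independent of $\pi$.

\section{Main Results}\label{sec:main}
A coupling of distributions $p,q$ on $\mathcal S$ is a random pair $(X,Y)$ with $X\sim p$ and $Y\sim q$. For any $d:\mathcal S\times\mathcal S\to\mathbb R$, let $W_1(p,q;d)$ be the minimum of $\E\,d(X,Y)$ over all couplings. Let $\TV(p,q)=\frac12\sum_x|p(x)-q(x)|$. The next two definitions are those of \cite{TXY}, where a diagonal pair $(s,s)$ is written $(s_i,s_i')$.

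\begin{defi}\label{def:bsm}
The DT-BSM $\bar d$ is the fixed point of the operator
\begin{align}
Fd(s,t)=\max_a\Big\{&|R(s,a)-R'(t,a)|\notag\\
&+\gamma W_1\big(\mathbb P(\cdot|s,a),\mathbb P'(\cdot|t,a);d\big)\Big\}.\label{eq:F}
\end{align}
\end{defi}

\begin{defi}\label{def:tv}
With $R_{\max}=\max_{s,t,a}|R(s,a)-R'(t,a)|$, let
\begin{align}
d_\TV(s,s)=\max_a\Big\{&|R(s,a)-R'(s,a)|\notag\\
+\frac{\gamma R_{\max}}{1-\gamma}&\TV\big(\mathbb P(\cdot|s,a),\mathbb P'(\cdot|s,a)\big)\Big\}.
\end{align}
\end{defi}

\begin{theorem}\label{thm:main}
For any stationary policy $\pi$, put
\[
D=\max_s\bar d(s,s),\qquad D_\TV=\max_s d_\TV(s,s),
\]
and $\varepsilon=\|V_\DT^*-V_\DT^\pi\|$. Then
\begin{align}
\|V_\re^*-V_\re^\pi\|&\le\frac{2D+\varepsilon}{1-\gamma},\label{eq:first}\\
D&\le\frac{D_\TV}{1-\gamma}.\label{eq:second}
\end{align}
\end{theorem}

Since $\varepsilon\ge0$, these two inequalities give
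\begin{align}
\|V_\re^*-V_\re^\pi\|
&\le\frac{2}{1-\gamma}D+\frac{1+\gamma}{1-\gamma}\varepsilon\notag\\
&\le\frac{2}{(1-\gamma)^2}D_\TV+\frac{1+\gamma}{1-\gamma}\varepsilon,
\end{align}
which is the full statement of \cite[Theorem~1]{TXY}.

\section{A Comparison Principle for the DT-BSM}\label{sec:metric}

\subsection{Discounted Operators}
Call an operator $T$ on the real functions on a finite set \emph{discounted} if, for all functions $f,g$ and all $c\in\mathbb R$,
\begin{equation}\label{eq:disc}
f\le g+c\quad\Longrightarrow\quad Tf\le Tg+\gamma c.
\end{equation}
The operators $T_\re$, $T_\DT$, and $F$ are discounted, because expectations, minima, and maxima preserve order and commute with adding a constant.

Taking $c=\max|f-g|$ and exchanging $f$ and $g$ shows that a discounted operator is a $\gamma$-contraction in the maximum norm. By Banach's theorem it has exactly one fixed point, so $\bar d$ is well defined.

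\begin{lemma}[Comparison Principle]\label{lem:comp}
If $T$ is discounted and $f-Tf\le g-Tg+c$, then $f\le g+c/(1-\gamma)$.
\end{lemma}
\begin{proof}
Let $m=\max(f-g)$. By the hypothesis and \eqref{eq:disc}, $f-g\le Tf-Tg+c\le\gamma m+c$. Hence $m\le\gamma m+c$.
\end{proof}

\subsection{Lower Bound on the DT-BSM}
Define $\ell(s,t)=\max_a|Q_\re^*(s,a)-Q_\DT^*(t,a)|$. The maxima of two vectors differ by at most their largest coordinate difference, so
\begin{equation}\label{eq:V}
|V_\re^*(s)-V_\DT^*(t)|\le\ell(s,t).
\end{equation}

\begin{lemma}\label{lem:lower}
$\ell\le\bar d$.
\end{lemma}
\begin{proof}
For any coupling $(X,Y)$ of $\mathbb P(\cdot|s,a)$ and $\mathbb P'(\cdot|t,a)$,
\begin{align}
&|Q_\re^*(s,a)-Q_\DT^*(t,a)|\notag\\
&\overset{(a)}{=}\big|R(s,a)-R'(t,a)+\gamma\E[V_\re^*(X)-V_\DT^*(Y)]\big|\notag\\
&\overset{(b)}{\le}|R(s,a)-R'(t,a)|+\gamma\E\,\ell(X,Y),
\end{align}
where $(a)$ is \eqref{eq:Q} and $(b)$ uses \eqref{eq:V}. Minimizing over couplings and then maximizing over actions gives $\ell\le F\ell$. Apply Lemma~\ref{lem:comp} to $F$ with $f=\ell$, $g=\bar d$, and $c=0$.
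\end{proof}

\section{Sub-optimality of the Transferred Policy}\label{sec:bound}
Each inequality of Theorem~\ref{thm:main} takes one more application of Lemma~\ref{lem:comp}.

\subsection{Bound Using the DT-BSM}
\begin{proof}[Proof of \eqref{eq:first}]
Lemma~\ref{lem:lower} gives $\ell(s,s)\le D$. By \eqref{eq:V} and the definition of $\ell$, every state and action therefore satisfy
\begin{equation}\label{eq:gap}
V_\re^*(s)-Q_\re^*(s,a)\le V_\DT^*(s)-Q_\DT^*(s,a)+2D.
\end{equation}
Consequently,
\begin{align}
V_\re^*-T_\re V_\re^*
&\overset{(a)}{\le}V_\DT^*-T_\DT V_\DT^*+2D\notag\\
&\overset{(b)}{\le}V_\DT^*-V_\DT^\pi+2D\le\varepsilon+2D.
\end{align}
Step $(a)$ averages \eqref{eq:gap} over $a\sim\pi(\cdot|s)$, and step $(b)$ uses $T_\DT V_\DT^*\ge T_\DT V_\DT^\pi=V_\DT^\pi$. Apply Lemma~\ref{lem:comp} to $T_\re$ with $f=V_\re^*$, $g=V_\re^\pi$, and $c=2D+\varepsilon$.
\end{proof}

\subsection{Bound Using the Total Variation Distance}
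Any two distributions $p,q$ have a coupling with $\Pr\{X\ne Y\}\le\TV(p,q)$. Indeed, put mass $\min\{p(x),q(x)\}$ on each pair $(x,x)$. The unused parts of $p$ and $q$ both have mass $\TV(p,q)$ and may be matched arbitrarily.

\begin{proof}[Proof of \eqref{eq:second}]
Let $h(s,t)=R_{\max}/(1-\gamma)$ for $s\ne t$, and let $h(s,s)=0$. Using the coupling above in \eqref{eq:F} gives $Fh(s,s)\le d_\TV(s,s)$. For $s\ne t$, any coupling gives
\begin{equation}
Fh(s,t)\le R_{\max}+\frac{\gamma R_{\max}}{1-\gamma}=h(s,t).
\end{equation}
Thus $Fh\le h+D_\TV$. Lemma~\ref{lem:comp}, applied to $F$ with $f=\bar d$, $g=h$, and $c=D_\TV$, yields $\bar d\le h+D_\TV/(1-\gamma)$. On the diagonal this is \eqref{eq:second}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Tightness of the Bounds}\label{sec:tight}
The examples in this section are not needed for the proof. They show that neither \eqref{eq:first} nor \eqref{eq:second}, taken by itself, can be improved.

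\begin{theorem}\label{thm:tight}
For every $\gamma\in(0,1)$ and $u,v\ge0$, there are two MDPs and a deterministic policy with $D=u$, $\varepsilon=v$, and equality in \eqref{eq:first}.
\end{theorem}
\begin{proof}
Take $\mathcal S=\mathcal A=\{0,1\}$. Let every real transition lead to state $0$ and every DT transition lead to state $1$. For all $s$ and $a$, set
\begin{equation}
R(s,a)=R'(1,a)=(2u+v)a,\quad R'(0,a)=u+va.
\end{equation}
Then $Fd(s,t)=u(1-t)+\gamma d(0,1)$. Its fixed point is $\bar d(s,t)=u(1-t)$, so $D=u$.

Action $1$ is always optimal in both MDPs. Let $\pi$ choose action $s$ in state $s$. In the DT, it loses $v$ once when started at state $0$ and nothing when started at state $1$, so $\varepsilon=v$. In the real MDP started at state $0$, it loses $2u+v$ at every step, for a discounted total of $(2u+v)/(1-\gamma)$.
\end{proof}

Equality in \eqref{eq:second} holds for MDPs with one state and one action, where $D_\TV=|R-R'|$ and $D=|R-R'|/(1-\gamma)$.

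The two-state example also explains why it helps to avoid comparing $V_\re^\pi$ with $V_\DT^\pi$. For $u=0$ and $v>0$ it has $D=D_\TV=0$, yet $V_\DT^\pi(0)-V_\re^\pi(0)=\gamma v/(1-\gamma)$. Hence no estimate in the style of the simulation lemma \cite{KS} can control that difference by $D$ or $D_\TV$ alone. The one-step losses in \eqref{eq:gap}, by contrast, always agree to within $2D$.

\section{Conclusion}\label{sec:con}
The performance bounds of Tao, Xu, and You follow from a single comparison principle and three one-step inequalities: $\ell\le F\ell$, $V_\re^*-T_\re V_\re^*\le2D+\varepsilon$, and $Fh\le h+D_\TV$. The argument uses no assumptions beyond theirs. It also identifies $(2D+\varepsilon)/(1-\gamma)$ as the exact worst-case deployment loss for a DT with discrepancy $D$ and a policy with training loss $\varepsilon$.

\end{document}
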